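# Which Communities Can a Deterministic Algorithm Protect?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Alim, Kuhnle and Thai call a community broken if, after some edges are removed, the detection algorithm reports no subset of it that holds more than a $\gamma$ fraction of its nodes. Their experiments suggest that overlapping communities are harder to break. We ask which communities an algorithm could protect if it were designed to, and how much overlap helps. We give the worst-case answer for deterministic algorithms of unrestricted running time, in terms of the normalized cut $\phi$ of a community. For every such algorithm with disjoint communities, there are arbitrarily large networks of maximum modularity at least $1-\epsilon$ on which removing a constant number of edges breaks all reported communities with $\phi\le 1-\epsilon$ at once. With bounded overlap the same holds for $\phi\le\gamma-\epsilon$, and the threshold $\gamma$ is sharp already for overlap two. The constant is very large, but depends only on $\gamma$, $\epsilon$ and the overlap. Physically cutting any of these communities would take a constant fraction of all edges.**

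## I. Introduction

Routing and containment schemes that rely on communities get them from a detection algorithm. When links fail and the algorithm is run again, a community may vanish from its output. Alim, Kuhnle and Thai [1] formalized this event for an arbitrary detection algorithm, and proposed a heuristic, CCF, that breaks a community by cutting it into balanced pieces. In their experiments the communities of Oslom [19] cost more to break than those of Blondel et al. [3]. They name overlap as one reason.

In that study the algorithm is given and only the attacker makes choices. But a network may have many good clusterings, and an algorithm could give up some quality to pick one that it can keep. This leads to our question: which communities can an algorithm protect against a few edge removals, and does overlap protect more of them?

Two things make the question difficult. 1) No single network is hard for all algorithms, since an algorithm can return one fixed answer on all nearby networks. 2) A tie between two optimal clusterings proves little, since an algorithm may report a mixture of the two or, with overlap, both.

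We measure a community by its normalized cut $\phi$, which is 0 for an isolated group and about 1 for a random set. Our contributions, all for deterministic algorithms, are the following.

- For every algorithm of bounded overlap, we find a highly modular network on which a constant number of edge removals makes every new community almost uncorrelated, across edges, with every old one.
- For disjoint communities, we deduce that on some such network a constant number of removals breaks every reported community with $\phi\le1-\epsilon$.
- For bounded overlap, we show that the threshold moves from 1 to exactly $\gamma$. Overlap does help, and overlap two reaches the same threshold as any larger constant.
- We show that CCF can remove $\Omega(m)$ of the $m$ edges where a constant number suffices. We also show that a partitioning algorithm that guarantees modularity $Q$ on highly modular networks can be forced, by a constant number of removals, to reassign a $Q-\epsilon$ fraction of the nodes.

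These are worst-case results. The network depends on the algorithm, and can be taken to have bounded degree or to be dense. A randomized algorithm is covered once its seed is fixed.

Section II sets up the model and proves the decorrelation theorem. Section III derives the two thresholds, and Section IV treats CCF and node reassignment. Section V discusses earlier work and Section VI concludes.

## II. Decorrelating an Arbitrary Algorithm

### A. Network Model and Problem Definition

A network is a simple graph $G=(V,E)$ with $V=\{1,\dots,n\}$ and $m$ edges. For $X,Y\subseteq V$, let $e(X,Y)$ count the ordered adjacent pairs in $X\times Y$, and put
$$\mu(X)=\frac{|X|}{n},\qquad v(X)=\frac{e(X,V)}{2m},\qquad b(X,Y)=\frac{e(X,Y)}{2m}-v(X)v(Y).$$
The modularity of a partition $P$ is $q_G(P)=\sum_{C\in P}b(C,C)$, and $q^*(G)$ is its maximum. The normalized cut of $X$ is
$$\phi(X)=\frac{e(X,V\setminus X)}{2m\,v(X)(1-v(X))},$$
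with $\phi(X)=1$ if the denominator vanishes. Thus
$$b(X,X)=(1-\phi(X))\,v(X)(1-v(X)).\tag{1}$$

**Definition.** (Algorithm) An *algorithm* is any function $\mathscr A$ that maps each graph to a family of nonempty node sets, its *communities*. It has *overlap $s$* if no node ever lies in more than $s$ communities. Overlap 1 means that the communities are disjoint.

**Definition.** (Broken community [1]) Fix $\gamma\in(0,1)$. A community $C\in\mathscr A(G)$ is *broken* in $G-S$ if no $C'\in\mathscr A(G-S)$ satisfies $C'\subseteq C$ and $|C'|>\gamma|C|$. If such a $C'$ exists, we call it a *witness* for $C$.

**Definition.** (Highly modular networks) $\mathcal G(n,\Delta,\epsilon)$ is the class of $n$-node graphs with $q^*\ge1-\epsilon$ and all degrees in $[(1-\epsilon)\Delta,(1+\epsilon)\Delta]$. A pair $(n,\Delta)$ is *$K$-admissible* if both numbers are positive multiples of $K$ and $n\ge K\Delta$.

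Admissible degrees range from the constant $K$ up to order $n$.

**Theorem 1.** *For every $\delta\in(0,1/10]$ there is $\beta\in(0,1/4]$ with the following property. Given integers $s\ge1$, $t\ge2$ and a real $\eta\in(0,\delta]$, there are integers $D,K$ and a real $c>0$ such that, for every $K$-admissible $(n,\Delta)$ and every algorithm $\mathscr A$ of overlap $s$, there are graphs*
$$G_1\supseteq\dots\supseteq G_t\ \text{ in }\ \mathcal G(n,\Delta,\delta),\qquad |E(G_1)\setminus E(G_t)|\le D,$$
*for which the following hold in each $G_i$:*

*(a) $|b(C,C')|\le\eta$ for all $C\in\mathscr A(G_i)$ and all $C'\in\mathscr A(G_j)$ with $j>i$;*

*(b) $|b(X,Y)|\le\delta\sqrt{\mu(X)\mu(Y)}$ whenever $\mu(X)\le\beta$;*

*(c) $e(X,Y)\ge cm$ whenever $\mu(X),\mu(Y)\ge\eta$.*

The proof uses a convex family of weighted graphs, called templates, all of which are highly modular. Any distribution over outputs is made uncorrelated by some template. A fixed point argument then gives a template that does this to the algorithm's own outputs near that template.

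We use the parameters
$$\ell=\lceil\log_2(4/\delta)\rceil,\qquad \theta=\frac{\delta}{16\ell},\qquad \beta=(\delta/2)^{2/\theta},$$
which depend only on $\delta$, and
$$\zeta=\frac{\eta^2}{2t^2},\quad r=\Big\lceil\frac{s^2}{4\theta^2\zeta}\Big\rceil,\quad N=2^r,\quad D=\frac{N(N+1)}2,\quad \kappa=\frac{\theta^r\eta^2}{22},\quad c=\frac{\theta^r\eta^2}{2}.$$
Note that $r\ge\ell$, $\kappa\le1/100$ and $11\kappa\le\eta/2\le\delta/2$.

### B. Templates

Let $\Omega=\{0,1\}^r$, with Hamming distance $|x-y|$ and inner product $\langle f,g\rangle=\frac1N\sum_x f(x)g(x)$. Let $J$ be the $N\times N$ matrix with all entries $1/N$. Let $T$ be the transition matrix that flips each bit independently with probability $\theta$.

Let $\mathcal U$ be the set of symmetric doubly stochastic matrices $U$ indexed by $\Omega$ with
$$\frac1N\sum_{x,y}U_{xy}\,|x-y|\le2\theta r.$$
This set is compact and convex, and contains the identity. The *template* of $U\in\mathcal U$ is $W=TUT$. It is symmetric and doubly stochastic, and $W-J=T(U-J)T$.

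We need two classical inequalities.

*Hypercontractivity* [4]. With $\rho=1-2\theta$, every $f$ satisfies $\|Tf\|_2\le\|f\|_{1+\rho^2}$. Since $2/(1+\rho^2)\ge1+\theta$, this gives
$$\|Tf\|_2^2\le(\mathbb Ef)^{1+\theta}\qquad\text{for }0\le f\le1.\tag{2}$$

*Marton's inequality* [20]. Every distribution $\pi$ on $\Omega$ can be coupled with the uniform distribution so that the expected Hamming distance is at most $\sqrt{\frac r2\mathrm{KL}(\pi\,\|\,\mathrm{unif})}$, with natural logarithms. The coupling is built explicitly, one coordinate at a time, and depends measurably on $\pi$.

The next lemma combines Marton's inequality with the method of conditioning on a Gaussian observation, due to Eldan [10] and El Alaoui and Montanari [9].

**Lemma 1.** *If $g_1,\dots,g_k:\Omega\to\mathbb R$ satisfy $\sum_a\|g_a\|_2^2\le s$, then some $U\in\mathcal U$ satisfies*
$$\sum_{a,a'}\langle g_a,(U-J)g_{a'}\rangle^2\le\zeta.$$

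*Proof:* Write $g=(g_1,\dots,g_k)$ and $\sigma^2=s/(4\theta^2r)$. Let $x$ be uniform on $\Omega$, let $\xi$ be an independent standard Gaussian vector in $\mathbb R^k$, and put $Z=g(x)+\sigma\xi$. Let $\pi_Z$ be the law of $x$ given $Z$. The mutual information of $x$ and $Z$ satisfies
$$\mathbb E\,\mathrm{KL}(\pi_Z\|\mathrm{unif})=I(x;Z)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(g(x),\sigma^2I)\,\|\,\mathcal N(0,\sigma^2I)\big)\le\frac{s}{2\sigma^2}=2\theta^2r.$$

Given $Z$, use Marton's coupling to couple $x$ with a uniform point $u$. Since $u$ is uniform for every value of $Z$, it is independent of $Z$. By Jensen's inequality, $\mathbb E|x-u|\le\theta r$.

Let $x'$ be a conditionally independent copy of $x$ given $u$, and set $U_{yy'}=N\Pr[x=y,\ x'=y']$. The pair $(x,x')$ is exchangeable, has uniform marginals, and satisfies $\mathbb E|x-x'|\le2\theta r$. Hence $U\in\mathcal U$.

The matrix $\Gamma$ with entries $\langle g_a,(U-J)g_{a'}\rangle$ is the covariance matrix of $\mathbb E[g(x)\mid u]$. It is therefore positive semidefinite, with trace at most $s$. As $Z$ is independent of $u$,
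$$\mathbb E[g(x)\mid u]=\mathbb EZ-\sigma\,\mathbb E[\xi\mid u].$$
Conditional expectation does not increase variance, so every eigenvalue of $\Gamma$ is at most $\sigma^2$. The sum in the lemma equals $\operatorname{tr}\Gamma^2\le\sigma^2s\le\zeta$. ■

### C. From Templates to Networks

**Construction.** Fix an even $d\ge9/\kappa^2$. By Friedman's theorem [14], for all large $p$ there is a simple $d$-regular graph $H$ on $p$ nodes whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1\le\kappa d$.

Let $K$ be a large multiple of $Nd$. Then for every $K$-admissible $(n,\Delta)$, the numbers $p=n/N$ and $L=\Delta/d$ are integers, such an $H$ exists, and
$$2\Delta d<p,\qquad 2Nd\le\kappa\Delta.$$
The Sauer–Spencer theorem [22] says that two $p$-node graphs with maximum degrees $\Delta_1,\Delta_2$ can be placed edge-disjointly on the same nodes if $2\Delta_1\Delta_2<p$. Applying it repeatedly gives edge-disjoint copies $H_1,\dots,H_L$ of $H$ on $[p]$.

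Identify $V$ with $\Omega\times[p]$. For each of the $D$ unordered pairs $\{x,y\}$, with $x=y$ allowed, *layer $k$* consists of the edges joining $(x,a)$ to $(y,a')$ for $a,a'$ adjacent in $H_k$. List these edges layer by layer, and let $M_{xy}$ be the length of the list.

For $U\in\mathcal U$ with template $W$, and for $\tau\in[0,1)$, the graph $G(U,\tau)$ consists of the first
$$\lfloor M_{xy}W_{xy}+\tau\rfloor$$
edges of each list. For fixed $U$ the graph grows with $\tau$, and each list gains at most one edge. So these graphs form a chain whose ends differ by at most $D$ edges.

For $X\subseteq V$, let $f_X(x)$ be the fraction of the block $\{x\}\times[p]$ that lies in $X$. Then $\mathbb Ef_X=\mu(X)$ and $\|f_X\|_2^2\le\mu(X)$.

**Lemma 2.** *All degrees of $G(U,\tau)$ are within $\kappa\Delta$ of $\Delta$. Moreover, for all $X,Y\subseteq V$,*
$$\Big|\frac{e(X,Y)}{\Delta n}-\langle f_X,Wf_Y\rangle\Big|\le2\kappa\sqrt{\mu(X)\mu(Y)},\tag{3}$$
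$$\big|b(X,Y)-\langle f_X,(W-J)f_Y\rangle\big|\le11\kappa\sqrt{\mu(X)\mu(Y)}.\tag{4}$$

*Proof:* Let $A$ be the adjacency matrix, with $p\times p$ blocks $A_{xy}$. Fix $x,y$ and put $k=\lfloor LW_{xy}\rfloor$. From the list of $\{x,y\}$, the graph contains the first $k$ layers and a subset of the next one. The row sums of $A_{xy}$ and the number $\Delta W_{xy}$ all lie in $[kd,(k+1)d]$. Summing over $y$ shows that every degree is within $Nd\le\kappa\Delta$ of $\Delta$.

Let $J_p$ be the $p\times p$ matrix with entries $1/p$. Each of the first $k$ layers is within $\kappa d$ of $dJ_p$ in operator norm. The remaining edges form a matrix with row and column sums at most $d$, and hence norm at most $d$. Therefore
$$\|A_{xy}-\Delta W_{xy}J_p\|\le\kappa\Delta W_{xy}+2d.$$
The norm of a symmetric block matrix is at most the largest row sum of the norms of its blocks. So $\|A-\Delta W\otimes J_p\|\le\kappa\Delta+2Nd\le2\kappa\Delta$. Applying this to the indicator vectors of $X$ and $Y$ gives (3).

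By (3), $e(X,Y)/(\Delta n)\le(1+2\kappa)\sqrt{\mu(X)\mu(Y)}$. As $|2m-\Delta n|\le\kappa\Delta n$, replacing $\Delta n$ by $2m$ adds an error of at most $2\kappa\sqrt{\mu(X)\mu(Y)}$. Finally, $|v(X)-\mu(X)|\le3\kappa\mu(X)$, and likewise for $Y$. So $v(X)v(Y)$ is within $7\kappa\mu(X)\mu(Y)$ of $\mu(X)\mu(Y)=\langle f_X,Jf_Y\rangle$. Adding the three errors gives (4). ■

### D. The Fixed Point

*Proof of Theorem 1:* We first check that every $G(U,\tau)$ lies in $\mathcal G(n,\Delta,\delta)$ and satisfies (b) and (c).

A step of $W$ from a uniform point changes at most $4\theta r$ coordinates on average. Take the $\ell$ coordinates least likely to change. Some one of them changes with probability at most $4\theta\ell=\delta/4$. Partition $V$ into $2^\ell$ equal parts by their values. By (4), this partition has modularity at least $1-\delta/4-2^{-\ell}-11\kappa\ge1-\delta$. The degree condition follows from Lemma 2.

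Since $U-J=U(I-J)$ has norm at most 1, inequality (2) gives, for $\mu(X)\le\beta$,
$$|\langle f_X,(W-J)f_Y\rangle|\le\|Tf_X\|_2\|Tf_Y\|_2\le\frac\delta2\sqrt{\mu(X)\mu(Y)}.$$
With (4), this proves (b).

Every entry of $T$, and hence of $W$, is at least $\theta^r$. If $\mu(X),\mu(Y)\ge\eta$, then (3) gives $e(X,Y)\ge(\theta^r\eta^2-2\kappa)\Delta n\ge cm$. This proves (c).

It remains to choose the graphs so that (a) holds. For $\tau$ uniform in $[0,1)$ and $X\subseteq V$, let
$$\nu_U(X)=\Pr\big[X\in\mathscr A(G(U,\tau))\big].$$
If $U'$ has template $W'$, then $G(U,\tau)\ne G(U',\tau)$ with probability at most $\sum_{\{x,y\}}M_{xy}|W_{xy}-W'_{xy}|$. So $\nu_U(X)$ is continuous in $U$, whatever $\mathscr A$ is. Define
$$\Psi(U,U')=\sum_{X,Y\subseteq V}\nu_U(X)\,\nu_U(Y)\,\langle Tf_X,(U'-J)Tf_Y\rangle^2.$$
This function is jointly continuous, and convex in $U'$. Hence the correspondence $U\mapsto\{U'\in\mathcal U:\Psi(U,U')\le\zeta\}$ has a closed graph and convex values.

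The overlap bound gives $\sum_X\nu_U(X)\mu(X)\le s$. So Lemma 1 applies to the functions $\sqrt{\nu_U(X)}\,Tf_X$, and the values of the correspondence are nonempty. By Kakutani's theorem [17], a correspondence with these properties on a nonempty compact convex subset of Euclidean space has a fixed point. Fix $U$ with $\Psi(U,U)\le\zeta$.

Draw $\tau_1,\dots,\tau_t$ independently and uniformly, and put $G_i=G(U,\tau_i)$. The sum
$$\sum_{i<j}\ \sum_{C\in\mathscr A(G_i)}\ \sum_{C'\in\mathscr A(G_j)}\langle f_C,(W-J)f_{C'}\rangle^2$$
has expectation $\binom t2\Psi(U,U)\le\eta^2/4$. Choose values for which it is at most $\eta^2/4$. The sum is symmetric in the $\tau_i$, so we may order them as $\tau_1\ge\dots\ge\tau_t$. Then $G_1\supseteq\dots\supseteq G_t$, and the ends differ by at most $D$ edges. Each inner product in the sum has absolute value at most $\eta/2$, and (4) gives (a). ■

## III. The Two Thresholds

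In the proofs of Sections III-A and III-B, given $\gamma,\epsilon\in(0,1)$, we apply Theorem 1 with
$$\delta=\epsilon/10,\qquad\eta=(1-\gamma)\epsilon\beta/10.$$
The degree condition gives $\frac9{11}\mu(X)\le v(X)\le\frac{11}9\mu(X)$ in every $G_i$.

### A. Disjoint Communities

The next two lemmas hold for any overlap $s$.

**Lemma 3.** *In any $G_i$, a set $X$ with $\phi(X)\le1-\epsilon$ satisfies $\mu(X)>\beta$ and $v(X)(1-v(X))\ge\beta/4$.*

*Proof:* The set is neither empty nor $V$. If $\mu(X)\le\beta\le1/4$, then $v(X)(1-v(X))\ge\mu(X)/2$. By (1) and (b) we would get $1-\phi(X)\le2\delta<\epsilon$. So $\mu(X)>\beta$. The complement has the same normalized cut, so $\mu(V\setminus X)>\beta$ too. Thus $v(X)$ and $1-v(X)$ are both at least $\beta/2$, and one of them is at least $1/2$. ■

**Lemma 4.** *Let $h=\lceil20/(\epsilon\beta)\rceil+1$. There are no indices $i_1<\dots<i_h$ and sets $C_1\supseteq\dots\supseteq C_h$ such that each $C_a$ belongs to $\mathscr A(G_{i_a})$ and has $\phi(C_a)\le1-\epsilon$ in $G_{i_a}$.*

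*Proof:* Otherwise some difference $Y=C_a\setminus C_{a+1}$ has $\mu(Y)\le\epsilon\beta/20$. In $G_{i_a}$ we have $b(C_a,Y)\le v(Y)\le\epsilon\beta/10$. By (1) and Lemma 3,
$$b(C_a,C_{a+1})=b(C_a,C_a)-b(C_a,Y)\ge\frac{\epsilon\beta}4-\frac{\epsilon\beta}{10}>\eta,$$
which contradicts (a). ■

**Theorem 2.** *For all $\gamma,\epsilon\in(0,1)$ there are $D,K$ such that the following holds for every $K$-admissible $(n,\Delta)$ and every algorithm $\mathscr A$ with disjoint communities. There are $G\in\mathcal G(n,\Delta,\epsilon)$ and a set $S$ of at most $D$ edges such that every $C\in\mathscr A(G)$ with $\phi(C)\le1-\epsilon$ is broken in $G-S$.*

*Proof:* Let $k=\lfloor1/(\gamma\beta)\rfloor$ and $h'=\max\{h,k+1\}$. By Ramsey's theorem, choose $t$ so that every coloring of the pairs of $[t]$ with $k^2$ colors has a monochromatic set of size $h'+2$. Apply Theorem 1 with this $t$ and $s=1$. Rank the communities of each $G_i$ by decreasing size, breaking ties arbitrarily.

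Suppose that no pair $G=G_i$, $G-S=G_j$ with $i<j$ satisfies the conclusion. Then for each $i<j$, some $C\in\mathscr A(G_i)$ with $\phi(C)\le1-\epsilon$ has a witness $C'\in\mathscr A(G_j)$. By Lemma 3, both sets have more than $\gamma\beta n$ nodes, so both have rank at most $k$. Color $\{i,j\}$ by the ordered pair of their ranks.

Take a monochromatic set of size $h'+2$, with color $(a,a')$, and discard its first and last elements. For each remaining index $i$, let $C_i$ and $F_i$ be the communities of $G_i$ with ranks $a$ and $a'$. Then $\phi(C_i)\le1-\epsilon$ in $G_i$, $\mu(F_i)>\gamma\beta$, and $F_j\subseteq C_i$ whenever $i<j$.

If $a=a'$, the sets $C_i$ are nested, which contradicts Lemma 4. If $a\ne a'$, then $C_i\cap F_i=\emptyset$, so the sets $F_i$ are pairwise disjoint. There are at least $k+1$ of them, and together they have more than $n$ nodes. This is again a contradiction. ■

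By (1), the communities that survive contribute at most $\epsilon$ to modularity in total, although $G$ has a partition of modularity at least $1-\epsilon$. So the algorithm either misses the community structure of $G$ or loses it. The threshold 1 cannot be raised: the algorithm that always reports all singletons is unbreakable, and singletons have $\phi=1+O(1/n)$ on these networks.

### B. Overlapping Communities

**Theorem 3.** *For all $0<\epsilon<\gamma<1$ and $s\ge1$ there are $D,K$ such that the following holds for every $K$-admissible $(n,\Delta)$ and every algorithm $\mathscr A$ of overlap $s$. There are $G\in\mathcal G(n,\Delta,\epsilon)$ and a set $S$ of at most $D$ edges such that every $C\in\mathscr A(G)$ with $\phi(C)\le\gamma-\epsilon$ is broken in $G-S$. For fixed $\gamma$ and $\epsilon$, one can take $D=2^{O(s^2)}$.*

*Proof:* Apply Theorem 1 with $t=2$, and let $G=G_1$ and $G-S=G_2$. The bound on $D$ follows from $r=O(s^2)$.

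Suppose that $\phi(C)\le\gamma-\epsilon$ and that $C$ has a witness $C'$. The degree condition gives $v(C')/v(C)\ge\gamma\frac{1-\delta}{1+\delta}\ge\gamma-2\delta$. Since $C'\subseteq C$, we have $e(C,C')\ge e(V,C')-e(V\setminus C,C)$. With Lemma 3 this yields
$$b(C,C')\ge v(C)(1-v(C))\Big(\frac{v(C')}{v(C)}-\phi(C)\Big)\ge\frac\beta4(\epsilon-2\delta)>\eta,$$
which contradicts (a). ■

To protect its entire output, an algorithm of bounded overlap must sometimes report a set that is hardly better than random, or report nothing.

**Corollary 1.** *For all $\gamma,\epsilon\in(0,1)$ and $s\ge1$ there are $D,K$ with the following property. Let $(n,\Delta)$ be $K$-admissible. Suppose that an algorithm of overlap $s$ reports, on every graph in $\mathcal G(n,\Delta,\epsilon)$, a nonempty family whose members all have $\phi\le1-\epsilon$. Then on some such graph, removing at most $D$ edges breaks a community.*

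*Proof:* Apply Theorem 1 with $t=h$. If no community of any $G_i$ is broken in $G_{i+1}$, start from a community of $G_1$ and pass repeatedly to a witness. The resulting sequence contradicts Lemma 4. ■

### C. Protection Above the Threshold

One such poor set is enough to reach the threshold $\gamma$. Alg. 1 reports a fixed anchor together with the best community of a given size that contains it. Its purpose is to show sharpness, and we make no claim about its efficiency.

```
Algorithm 1: ANCHOR: an unbreakable algorithm of overlap two
Data: Network G on {1,...,n}, parameters γ and ε
Result: A family of communities
k ← ⌈εn/4⌉;
F ← {1,...,⌊γk⌋+1};
C ← the lexicographically first k-set containing F
    that minimizes e(C, V \ C) among such sets;
return {F, C};
```

**Theorem 4.** *Let $\gamma,\epsilon\in(0,1)$. No set of edge removals breaks a community of ANCHOR. Moreover, there are $\delta>0$ and $n_0$ such that $\phi(C)\le\gamma+\epsilon$ on every graph in $\mathcal G(n,\Delta,\delta)$ with $n\ge n_0$.*

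*Proof:* The set $F$ is reported on every graph, and it is a witness for both $F$ and $C$. This proves the first claim.

Let $\delta\le1/10$, and take a partition of modularity at least $1-\delta$. At most $\delta m$ edges join different parts. Every part $X$ has $v(X)^2\le\delta$, and so $\mu(X)\le2\sqrt\delta$. Adding parts one at a time, we find a union $Y$ of parts with
$$k-|F|-2\sqrt\delta\,n\le|Y|\le k-|F|.$$
Extend $Y\cup F$ to a $k$-set $C_0$. Every edge leaving $C_0$ either joins different parts or has an end in $C_0\setminus Y$. By the choice of $C$,
$$\frac{e(C,V\setminus C)}{2m}\le\frac\delta2+\frac{1+\delta}{1-\delta}\Big(\frac{|F|}n+2\sqrt\delta\Big).$$
As $\delta\to0$ and $n\to\infty$, the right side tends to $\gamma\epsilon/4$, and $v(C)$ tends to $\epsilon/4$ uniformly over the class. The resulting bound on $\phi(C)$ tends to $\gamma/(1-\epsilon/4)<\gamma+\epsilon$. ■

Hence, for every $s\ge2$, the threshold $\gamma$ in Theorem 3 cannot be replaced by a larger constant.

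## IV. Further Consequences

### A. Performance of Balanced Cutting

CCF [1] removes all edges between the pieces of a partition of $C$ into pieces of size at most $\gamma|C|$.

**Corollary 2.** *The graphs in Theorems 2 and 3 can be chosen so that, for every $C\in\mathscr A(G)$ with $\phi(C)\le1-\epsilon$, any partition of $C$ into pieces of size at most $\gamma|C|$ cuts at least $cm$ edges. Here $c>0$ depends only on $\gamma$, $\epsilon$ and $s$.*

*Proof:* Collect pieces until they first hold at least $(1-\gamma)|C|/2$ nodes. They then hold at most $(1+\gamma)|C|/2$. By Lemma 3, both their union and the rest of $C$ have at least $(1-\gamma)\beta n/2\ge\eta n$ nodes. Now apply (c). ■

Suppose the algorithm reports at least one community below the relevant threshold on this graph, and take these communities as the targets. Then CCF removes $\Omega(m)$ edges, while the optimum is at most $D$.

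### B. How Many Nodes Move

A community can be broken, in the sense of [1], just by gaining a node. Theorem 1 also forces a change that does not rely on this. For partitions $P,P'$, let $\operatorname{dist}(P,P')$ be the least fraction of nodes that must be moved to turn $P$ into $P'$.

**Theorem 5.** *For every $\epsilon\in(0,1)$ there are $D,K$ with the following property. Let $(n,\Delta)$ be $K$-admissible. Suppose that $\mathscr A$ always outputs a partition, and attains modularity at least $Q$ on every graph in $\mathcal G(n,\Delta,\epsilon)$. Then some such graph $G$ has a set $S$ of at most $D$ edges with*
$$\operatorname{dist}\big(\mathscr A(G),\mathscr A(G-S)\big)\ge Q-\epsilon.$$

*Proof:* Apply Theorem 1 with $\delta=\epsilon/10$, $\eta=\delta\beta$, $s=1$ and $t=2$. Let $G=G_1$, $P=\mathscr A(G_1)$ and $P'=\mathscr A(G_2)$. By (a) and (b), in $G$ we have
$$|b(C,C')|\le\delta\sqrt{\mu(C)\mu(C')}\qquad\text{for all }C\in P,\ C'\in P'.$$
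Pad the partitions with empty sets and match their parts so that $\sum_a\mu(C_a\triangle C'_a)=2\operatorname{dist}(P,P')$. With $g=\mathbf 1_{C_a}-\mathbf 1_{C'_a}$ and $A$ the adjacency matrix of $G$,
$$b(C_a,C_a)+b(C'_a,C'_a)-2b(C_a,C'_a)\le\frac{g^{\mathsf T}Ag}{2m}\le v(C_a\triangle C'_a).$$
Sum over $a$, using the Cauchy–Schwarz inequality and $v\le(1+3\delta)\mu$. This gives
$$q_G(P)+q_G(P')-2\delta\le2\operatorname{dist}(P,P')+6\delta.$$

Removing $D$ edges moves the law of a random edge by at most $D/m$ in total variation. So it changes $\sum_Ce(C,C)/2m$ by at most $D/m$ and $\sum_Cv(C)^2$ by at most $2D/m$, for any partition. Replace $K$ by a multiple large enough that $3D/m\le\delta$. Then $q_G(P)\ge Q$ and $q_G(P')\ge Q-\delta$, and the claim follows. ■

As $\epsilon\to0$, the bound is sharp at $Q=1-1/k$ for every integer $k\ge2$. Indeed, the best partition with at most $k$ parts has modularity at least $(1-1/k)q^*$ [7]. Any two partitions with at most $k$ parts are at distance at most $1-1/k$, as a random matching of their parts shows.

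Removing the edges of $S$ one at a time, we find a single edge whose removal moves at least $(Q-\epsilon)n/D$ nodes. This is $\Omega(n)$ for every fixed $Q>\epsilon$, even on graphs of bounded degree.

## V. Related Work

The definition of a broken community, the CCF heuristic and the suggestion that overlap adds strength are from [1]. Karrer et al. [18] test communities by random perturbation. Fionda and Pirrò [11] study edge changes that hide a community, and Chen et al. [6] study the complexity of destroying trusses and cores. Jia et al. [16] use randomized smoothing to certify, on a given input, that given nodes stay together or apart. These works do not determine which communities can be protected on all highly modular inputs.

It is known that one edge can change the partition of maximum modularity; see the survey of McDiarmid and Skerman [21]. Good et al. [15] show that near-optimal partitions can differ widely. Bhamidi et al. [2] prove an overlap gap property in the stochastic block model, which obstructs a class of local algorithms. Our results need neither near-optimality nor locality, and they allow overlap.

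The closest lower bounds concern *sensitivity*, the change in output caused by one change in the input [23]. Fleming and Yoshida [13] proved polynomial bounds for near-optimal approximation of Max Cut and other problems, and Yoshida and Zhang [24] made several of them linear. Fleming, Hopkins and Yoshida [12] obtain polynomial bounds for weak approximation of covering problems. These bounds hold for randomized algorithms too. For deterministic constant-factor matching algorithms, Yoshida and Zhou [25] obtain $\Omega(\log^*n)$ by Ramsey theory. Theorem 5 is limited to deterministic algorithms, but it gives a linear bound for any fixed positive modularity guarantee.

The use of topological theorems to force instability appears in work on replicable learning by Chase et al. [5] and Dixon et al. [8]. The Gaussian conditioning in Lemma 1 is from [9], [10], and the use of the noisy hypercube to make small sets expand is standard. As far as we know, the convex family of templates, Theorem 1 and the two thresholds are new.

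## VI. Conclusion

We determined which communities a deterministic algorithm can protect against a bounded number of edge removals on all highly modular networks. The threshold on the normalized cut is 1 for disjoint communities and $\gamma$ for every bounded overlap of at least two. Below it, communities that take $\Omega(m)$ removals to cut can all be broken by a constant number.

Our constant is at least doubly exponential in $1/\epsilon$, so the results do not predict the cost of attacks on networks of practical size. We leave open how small it can be, and in particular whether a single edge suffices in Theorems 2 and 3.
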